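\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\I}{\mathrm{i}}
\newcommand{\tO}{\widetilde O}

\title{The Fairest Quota in Weighted Voting Games with Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which quota brings the Shapley--Shubik values of a weighted voting game closest to the relative weights, when the $n$ weights are independent copies of a random variable $X$. For uniformly distributed weights and the chi-square distance, the answer is close to unanimity. With high probability, the fairest quota lets a proposal pass only if its opponents weigh at most $\gamma^{-1}\log n+O(1)$, where $-\gamma$ is the largest real part of a non-zero solution of $\E[e^{-sX}]=1$. This quota beats simple majority by a constant factor, which can be arbitrarily large. For weights uniform on $[0,1]$, the smallest distance is asymptotically $1/n$ times a non-constant periodic function of $\log n$.

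These results follow from a general theorem for exponentially decaying densities, under a condition on $\gamma$ (automatic for bounded weights) and a condition on the support. It covers both the $\ell^1$ and the chi-square distance, decides exactly when some quota beats simple majority by a constant factor, and in that case locates the fairest quota up to an additive constant.
\end{abstract}

\section{Introduction}

In a weighted voting game every agent holds a weight, and a proposal passes when the weight of its supporters reaches a quota. The weights usually stand for something that the designer of the system cannot change, such as population or shares held. The quota is the designer's choice. It affects the division of power, which we measure by the index of \citet{SS54}, called the Shapley value for short. A natural goal is to make power as nearly proportional to weight as possible.

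For the Banzhaf index this problem has a well-known answer, a quota slightly above one half \citep{SZ07}. For the Shapley value it may seem that there is nothing to choose. \citet{FOS16} used renewal theory to show that, for i.i.d.\ weights with a regular and exponentially decaying density, the expected Shapley values of the heaviest and the lightest agent are almost constant in the quota. The exceptions are quotas near the two ends of the range, and these look unpromising, since unanimity ignores the weights altogether. We ask the following question: \emph{In a single large game with random weights, which quota is the fairest?}

It turns out that one should look in the very region that their theorem leaves out. Power deviates from weight for two reasons. The first is a bias of relative order $1/n$ in favor of heavy agents, which does not depend on the quota. The second is a damped oscillation that starts at unanimity. Its frequencies are given by the non-zero solutions of $\E[e^{-sX}]=1$, the poles that the contour integral of Filmus et al.\ is designed to avoid. At a distance of order $\log n$ from unanimity the two effects have the same size, and the second can cancel part of the first.

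We prove this for exponentially decaying densities that satisfy a condition on these poles and a condition on the support (Section~\ref{sec:main}). An explicit criterion decides whether the cancellation takes place. When it does, every fairest quota lies within a bounded distance of an explicit point, and beats each fixed relative quota by a constant factor. For the chi-square distance, the criterion holds for every uniform distribution and for the Gamma distributions of shape greater than $6$. The exponential distribution has no such poles, and for it we obtain only a partial answer.

\paragraph{Structure of the paper} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:defs} fixes notation. Section~\ref{sec:main} states the main results (Theorems~\ref{thm:main} and~\ref{thm:periodic}), together with the estimate of individual Shapley values on which they rest (Proposition~\ref{pro:expansion}). We apply them to the uniform distribution in Section~\ref{sec:uniform}, and to the Gamma and exponential distributions in Section~\ref{sec:gamma}. The two theorems are proved in Section~\ref{sec:proof}, and the proposition in Section~\ref{sec:expansion}. Section~\ref{sec:conclusions} lists some open questions.

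\section{Related Work}\label{sec:related}

\citet{SZ07} define the optimal quota as the one minimizing the Euclidean distance between the relative weights $v_i$ and the normalized Banzhaf values. A normal approximation leads them to the relative quota $\frac12\bigl(1+(\sum_iv_i^2)^{1/2}\bigr)$. \citet{ZS11} remark that the Shapley value exhibits no such minimum. Our results agree with this remark for relative quotas bounded away from $0$ and $1$, but find a minimum near unanimity. \citet{T13} discusses fair quotas for a fixed committee, and \citet{ZSE11} and \citet{OFZB14} study the Shapley value of an agent as a function of the quota.

\citet{N82} proved that the $\ell^1$ distance between the Shapley values and the relative weights is small whenever the quota is many maximal weights away from both ends of its range. \citet{K18} studies quantitative bounds of this kind for several indices. For random weights, \citet{JT14} and \citet{FOS16} estimate expected Shapley values, and \citet{BKSSZ19} study expected Banzhaf values. To compare quotas we need more: the values in a single game, up to a relative error $o(1/n)$, for all competitive quotas at once.

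The closest result to Proposition~\ref{pro:expansion} comes from random graph theory. \citet[Theorems 3 and 2.1]{KLW17} order $n$ positive integers at random, and estimate the probability that a partial sum equals a given $k=o(\sqrt n)$. They obtain the ordinary renewal probability plus a correction of order $1/n$, and our bias term comes from the same correction. We need real weights and levels up to half of the total weight, and our proof is different. It starts from the integral formula of \citet{O72}. The expansion of a renewal density over the solutions of $\E[e^{-sX}]=1$ is classical; see \citet{F41}.

\section{Definitions}\label{sec:defs}

\paragraph{General notation} An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The letters $c,C,K$ denote positive constants that do not depend on $n$, on the agent or on the quota, and that may change from line to line. We write $\tO(a)$ for $O(a\log^Cn)$, and $\I$ for $\sqrt{-1}$.

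\paragraph{The weights} Throughout, $X$ is a positive random variable whose density satisfies $f(t)\le Ce^{-\lambda t}$ for some $\lambda>0$. We put
\[
\mu=\E[X],\qquad \nu=\E[X^2]/\mu,\qquad \hat f(s)=\E[e^{-sX}]\quad(\Re s>-\lambda).
\]
The weights $w_1,\dots,w_n$ are independent copies of $X$. Their sum is $W$, and $\bar w=W/n$. The \emph{renewal function} is $R(t)=\sum_{k\ge0}\Pr[X_1+\dots+X_k\le t]$, where the $X_j$ are independent copies of $X$. As a measure, $R$ consists of a unit atom at $0$ and a density $r=\sum_{k\ge1}f^{*k}$.

\paragraph{Weighted voting games} A coalition wins if its weight is at least the quota $Q\in(0,W]$. The Shapley value $\varphi_i(Q)$ is the probability that, in a uniformly random order of the agents, the predecessors of $i$ lose without $i$ and win with $i$. We write $Q=W-L$ and call $L$ the \emph{slack}: a proposal passes when its opponents weigh at most $L$. Thus
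\begin{equation}\label{eq:succ}
\varphi_i(W-L)=\Pr\bigl[\text{the total weight of the successors of $i$ lies in }(L-w_i,L]\bigr].
\end{equation}
Reversing the order shows that a quota $Q\le W/2$ gives the same values as a slack just below $Q$. We therefore always take $L\in[0,W/2]$. Here $L=0$ is unanimity and $L=W/2$ is simple majority.

\paragraph{Distortion} Fix $p\in[1,2]$. The \emph{distortion} of a slack $L$ is
\[
D_p(L)=\Bigl(\sum_{i=1}^n\frac{w_i}{W}\Bigl|\frac{\varphi_i(W-L)}{w_i/W}-1\Bigr|^p\Bigr)^{1/p}.
\]
So $D_1$ is the $\ell^1$ distance between power and relative weight, $D_2^2$ is their chi-square divergence, and $D_1\le D_p\le D_2$. Let $D_p^*=\min_LD_p(L)$, and call a slack \emph{optimal} if it attains the minimum. Normalizing the weights to have unit sum only rescales the slack.

For a function $h$ on $(0,\infty)$ we use the corresponding norm and its empirical version,
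\[
\|h\|=\Bigl(\E\Bigl[\frac X\mu\Bigl|\frac{h(X)}{X/\mu}\Bigr|^p\Bigr]\Bigr)^{1/p},\qquad
\|h\|_n=\Bigl(\sum_{i=1}^n\frac{w_i}W\Bigl|\frac{h(w_i)}{w_i/\bar w}\Bigr|^p\Bigr)^{1/p}.
\]
If $h(w_i)=n\varphi_i(W-L)-w_i/\bar w$ for all $i$, then $D_p(L)=\|h\|_n$.

\paragraph{Roots} A \emph{root} is a number $\rho\ne0$ with $\Re\rho>-\lambda$ and $\hat f(\rho)=1$. Roots have negative real part, are not real, and come in conjugate pairs. For $\sigma<\lambda$, the Riemann--Lebesgue lemma shows that $\hat f(s)\to0$ as $|\Im s|\to\infty$, uniformly in $\Re s\ge-\sigma$. Hence this half-plane contains finitely many roots.

If a root exists, let $-\gamma$ be the largest real part of a root, and let $m$ be the largest multiplicity of a root with real part $-\gamma$. The roots with real part $-\gamma$ and multiplicity $m$ are the \emph{leading roots}. For each of them, put
\[
c_\rho=-\frac{m}{\hat f^{(m)}(\rho)},\qquad e_\rho(x)=\frac{1-e^{-\rho x}}{\rho}.
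\]

\section{Main result and applications}\label{sec:main}

Our main result needs two assumptions besides exponential decay.
\begin{itemize}
\item[(A1)] There is a root, and $p\gamma<\lambda$.
\item[(A2)] $X$ is unbounded, or its support is an interval $[0,b]$, or it is uniform on an interval.
\end{itemize}
Assumption (A1) holds whenever $X$ is bounded. Indeed, $\lambda$ is then arbitrary, and $(1-\hat f(s))/s$ is an entire function of order at most one. If it had no zeros, it would equal $\mu e^{as}$ for some $a$ by Hadamard's theorem, whereas it is asymptotic to $1/s$ as $s\to+\infty$. Assumption (A2) serves only to rule out bounded slacks. Without it, the two theorems below hold with $L$ restricted to $[K,W/2]$, for a large enough constant $K$.

Define
\[
g(x)=\frac{x(x-\nu)}{\mu^2},\qquad B_p=\|g\|,\qquad
\kappa_p(\rho)=\E\bigl[\sgn(X-\nu)\,|X-\nu|^{p-1}(1-e^{-\rho X})\bigr].
\]
At a root we have simply $\kappa_2(\rho)=\mu+\hat f'(\rho)$.

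\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $L_n=\gamma^{-1}\bigl(\log n+(m-1)\log\log n\bigr)$.
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there is $K$ such that w.h.p.
\[
|nD_p(L)-B_p|\le\epsilon\ \text{ for all }L\ge L_n+K,\qquad
nD_p(L)\ge1/\epsilon\ \text{ for all }L\le L_n-K.
\]
\item[(b)] There is $c>0$ such that w.h.p.\ $D_p^*\ge c/n$.
\item[(c)] If $\kappa_p(\rho)\ne0$ for some leading root $\rho$, then there are $c,K>0$ such that w.h.p.\ $D_p^*\le(1-c)D_p(W/2)$, and every optimal slack satisfies $|L-L_n|\le K$.
\item[(d)] If $\kappa_p(\rho)=0$ for all leading roots, then $D_p^*/D_p(W/2)\to1$ in probability.
\end{itemize}
\end{theorem}

When there is only one pair of leading roots, we can also compute the smallest distortion.

\begin{theorem}\label{thm:periodic}
Assume (A1) and (A2), and suppose that the only leading roots are $\rho=-\gamma+\I\tau$ and $\bar\rho$, where $\tau>0$. For $z\in\mathbb C$ and $t\in\mathbb R$ let
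\[
G(z)=\|g+\Re(ze_\rho)\|,\qquad \Pi(t)=\inf_{y\in\mathbb R}G\bigl(2c_\rho\gamma^{1-m}e^{\I\tau t+\rho y}\bigr).
\]
Then $\Pi$ is continuous and has period $2\pi/\tau$, and $nD_p^*-\Pi(L_n)\to0$ in probability. If $p>1$ and $\kappa_p(\rho)\neq0$, then $\Pi$ is not constant, and $nD_p^*$ has no limit in probability.
\end{theorem}

In words, as the quota varies, the amplitude $z$ of the oscillation runs along a logarithmic spiral. The spiral rotates as $n$ grows, and the distortion is smallest when it passes through a minimizer of $G$.

Both theorems rest on the following estimate, which needs neither (A1) nor (A2). Let
\[
\Delta_L(x)=R(L)-R(L-x)-x/\mu .
\]

\begin{proposition}\label{pro:expansion}
Let $0<\beta<\lambda/2$, and suppose that no root has real part at least $-\beta$. Then w.h.p., for all agents $i$ and all $L\in[0,W/2]$,
\[
n\varphi_i(W-L)=\frac{w_i}{\bar w}+\frac{g(w_i)}n+\Delta_L(w_i)+\tO\bigl(n^{-3/2}+n^{-1/2}e^{-\beta(L-w_i)}\bigr).
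\]
\end{proposition}

The three main terms are the proportional share, the bias and the oscillation.

\begin{corollary}\label{cor:norm}
For $\beta$ as in Proposition~\ref{pro:expansion}, w.h.p., for all $L\in[0,W/2]$,
\[
D_p(L)=\|g/n+\Delta_L\|_n+\tO\bigl(n^{-3/2}+n^{-1/2}e^{-\beta L}\bigr).
\]
\end{corollary}

\begin{proof}
By the triangle inequality, it suffices to show that w.h.p.\ $\|e^{\beta x}\|_n=\tO(1)$. The norm increases with $p$, so we may take $p=2$, in which case its square is $(\bar w/n)\sum_ie^{2\beta w_i}/w_i$. W.h.p.\ all weights exceed $n^{-3/2}$, and $\E[e^{2\beta X}/X;\,X>n^{-3/2}]=O(\log n)$. Markov's inequality completes the proof.
\end{proof}

\section{The Uniform Distribution}\label{sec:uniform}

We first apply the theorems to the uniform distribution $U(a,b)$, where $0\le a<b$. It satisfies (A1) and (A2) for every $p$.

\begin{theorem}\label{thm:uniform}
Let $X=U(a,b)$ and $p=2$, or let $X=U(0,1)$ and $p=1$. There are $c,K>0$ such that w.h.p.\ $D_p^*\le(1-c)D_p(W/2)$, and every optimal slack is within $K$ of $\gamma^{-1}\log n$.

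For $X=U(0,1)$, the difference between $nD_2^*$ and a certain non-constant continuous periodic function of $\log n$ tends to $0$ in probability.
\end{theorem}

\begin{proof}
With $d=(b-a)/2$ we have $\hat f(s)=e^{-\mu s}\sinh(ds)/(ds)$. At a root $\rho$, taking the logarithmic derivative and writing $z=d\rho$ gives
\[
\kappa_2(\rho)=\mu+\hat f'(\rho)=d\Bigl(\coth z-\frac1z\Bigr)=d\sum_{k\ge1}\Bigl(\frac1{z-\pi\I k}+\frac1{z+\pi\I k}\Bigr).
\]
Every term has negative real part. Hence $\kappa_2(\rho)\ne0$ and $\hat f'(\rho)\ne0$. So $m=1$, and Theorem~\ref{thm:main}(c) applies with $p=2$.

Now let $X=U(0,1)$, so that $\nu=2/3$, and let $\rho$ be a leading root. Since $\E[1-e^{-\rho X}]=0$,
\[
\kappa_1(\rho)=-2\int_0^{2/3}(1-e^{-\rho x})\,dx=-\tfrac43\bigl(1-\hat f(2\rho/3)\bigr).
\]
This is non-zero because $\Re(2\rho/3)>-\gamma$. So Theorem~\ref{thm:main}(c) applies with $p=1$ as well.

Finally, a root $s=-\sigma+\I\theta$ satisfies $e^{-s}=1-s$, and so $\theta^2=e^{2\sigma}-(1+\sigma)^2$. Its real part therefore determines it up to conjugation, and Theorem~\ref{thm:periodic} applies.
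\end{proof}

For $U(0,1)$ the leading roots are numerically $-2.089\pm7.461\I$. The fairest quota is thus about $W-0.479\log n$, up to an additive constant, and the pattern repeats whenever $n$ is multiplied by $e^{2\pi\gamma/\tau}\approx5.8$.

By Theorem~\ref{thm:main}(a,b), the gain over simple majority is bounded for each uniform distribution. The next result shows that no bound holds for all of them.

\begin{theorem}\label{thm:narrow}
There is an absolute constant $C$ such that the following holds for all small enough $\epsilon>0$ and all $p\in[1,2]$. If $X=U(1-\epsilon,1+\epsilon)$, then w.h.p.\ $D_p^*\le C\epsilon^2D_p(W/2)$.
\end{theorem}

\begin{proof}
The implied constants in this proof are absolute. Roots satisfy $e^s=\sinh(\epsilon s)/(\epsilon s)$. If $s=-\sigma+\I\theta$ is a root with $\sigma\le7\epsilon^2$, then taking absolute values gives $|\sin(\epsilon\theta)/(\epsilon\theta)|\ge1-O(\epsilon^2)$, and so $\theta=O(1)$. In a bounded region, the solutions are perturbations of the simple solutions $2\pi\I k$ of $e^s=1$, namely
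\[
s=2\pi\I k-\tfrac23\pi^2k^2\epsilon^2+O(\epsilon^4).
\]
The case $k=0$ gives $s=0$. Since $\frac23\pi^2<7$, the leading roots are those with $k=\pm1$. So Theorem~\ref{thm:periodic} applies, with $\rho=2\pi\I+O(\epsilon^2)$.

Write $x=1+\epsilon v$, where $|v|\le1$. Using $\nu=1+\epsilon^2/3$ and $e^{-\rho}=1-\epsilon^2\rho^2/6+O(\epsilon^4)$, we get
\[
g(x)=\epsilon v+\epsilon^2(v^2-\tfrac13)+O(\epsilon^3),\qquad
e_\rho(x)=\epsilon v-\pi\I\epsilon^2(v^2-\tfrac13)+O(\epsilon^3).
\]
Hence $B_p=\Theta(\epsilon)$, the function $G$ is $O(\epsilon)$-Lipschitz, and $G(z_0)=O(\epsilon^3)$ at $z_0=-1-\I/\pi$.

Each spiral in the definition of $\Pi$ meets the ray through $z_0$ in a geometric progression with ratio $e^{2\pi\gamma/\tau}=1+O(\epsilon^2)$. It therefore passes within $O(\epsilon^2)$ of $z_0$. It follows that $\max\Pi=O(\epsilon^3)=O(\epsilon^2B_p)$, while $nD_p(W/2)\to B_p$ in probability.
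\end{proof}

\section{The Gamma and Exponential Distributions}\label{sec:gamma}

Let $X$ have density $t^{k-1}e^{-t}/\Gamma(k)$, where $k\ge1$. The relative weights then have the symmetric Dirichlet distribution with parameter $k$.

\begin{theorem}\label{thm:gamma}
Let $k>6$ and $p=2$. There are $c,K>0$ such that w.h.p.\ $D_2^*\le(1-c)D_2(W/2)$, and every optimal slack is within $K$ of
\[
\frac{\log n}{1-\cos(2\pi/k)}.
\]
Moreover, $nD_2^*$ has no limit in probability.
\end{theorem}

\begin{proof}
We have $\hat f(s)=(1+s)^{-k}$, and may take $\lambda$ arbitrarily close to $1$. The leading roots are $\rho=e^{2\pi\I/k}-1$ and its conjugate, and they are simple. Thus $\gamma=1-\cos(2\pi/k)<1/2$, and (A1) and (A2) hold. Finally, $\kappa_2(\rho)=k(1-e^{-2\pi\I/k})\ne0$, so Theorems~\ref{thm:main}(c) and~\ref{thm:periodic} apply.
\end{proof}

The exponential distribution ($k=1$) has no roots. We do not determine whether some quota beats simple majority by a constant factor in this case. We can show that the slack of such a quota would have to be $(1+o(1))\log n$.

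\begin{theorem}\label{thm:exp}
Let $X$ be exponential with mean $1$, and let $0<\epsilon<1$. W.h.p., $|nD_p(L)-B_p|\le\epsilon$ for all $L\ge(1+\epsilon)\log n$, and $nD_p(L)\ge1/\epsilon$ for all $L\le(1-\epsilon)\log n$.
\end{theorem}

\begin{proof}
Here $R(t)=1+t$ for $t\ge0$, so $\Delta_L(x)=0$ for $x\le L$. W.h.p.\ all weights are below $(1+\epsilon)\log n$. The first claim follows from Corollary~\ref{cor:norm}, with $1/(2+2\epsilon)<\beta<1/2$, since $\|g\|_n\to B_p$ by the law of large numbers.

For the second claim, w.h.p.\ there are two agents $i,j$ whose weights exceed $(1-\epsilon)\log n$ and differ by at least $(\epsilon/3)\log n$. When $L\le(1-\epsilon)\log n$ both have a veto, so their Shapley values are equal. Therefore $D_p(L)\ge D_1(L)\ge|w_i-w_j|/W$.
\end{proof}

\section{Proving Theorems \ref{thm:main} and \ref{thm:periodic}}\label{sec:proof}

In view of Corollary~\ref{cor:norm}, we need to understand $\Delta_L$. We treat large and bounded $L$ separately, and then optimize.

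\subsection{Large slack}

We start with the classical expansion of the renewal density, extended by $r(t)=0$ for $t<0$. It uses only exponential decay.

\begin{lemma}\label{lem:density}
Let $0<\sigma<\lambda$, and suppose that no root has real part $-\sigma$. For almost every $t\in\mathbb R$,
\[
r(t)=\frac1\mu+\sum_{\Re\rho>-\sigma}\ \Res_{s=\rho}\frac{e^{st}}{1-\hat f(s)}+O(e^{-\sigma t}),
\]
where the sum is over roots. In particular, $r$ is essentially bounded.
\end{lemma}

\begin{proof}
For $t<0$ every term is $O(e^{-\sigma t})$, so let $t>0$. The Laplace transform of $r-f$ is
\[
\frac{\hat f^2}{1-\hat f}=\frac1{1-\hat f}-1-\hat f.
\]
By Plancherel's theorem it is integrable on the lines $\Re s=1$ and $\Re s=-\sigma$. Apply the inversion formula on the first line and move to the second, which is allowed since $\hat f(s)\to0$ uniformly between them. The pole at $0$ contributes $1/\mu$, and the roots contribute the sum. The remaining integral and $f(t)$ are both $O(e^{-\sigma t})$.
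\end{proof}

For the rest of this section we assume (A1). Fix $\sigma\in(\gamma,\lambda/p)$ such that no root has real part in $[-\sigma,-\gamma)$. Define
\[
\omega(L)=L^{m-1}e^{-\gamma L},\qquad S_L=\sum_{\rho\text{ leading}}c_\rho e^{\I L\Im\rho}e_\rho .
\]

\begin{lemma}\label{lem:transient}
For $L\ge1$ and $x>0$ we have $|\Delta_L(x)-\omega(L)S_L(x)|\le CL^{-1}\omega(L)\,xe^{\sigma x}$.
\end{lemma}

\begin{proof}
We have
\[
\Delta_L(x)=1_{x>L}+\int_0^x\bigl(r(L-v)-1/\mu\bigr)\,dv.
\]
The residue at $\rho$ in Lemma~\ref{lem:density} has the form $q_\rho(t)e^{\rho t}$ for a polynomial $q_\rho$. If $\rho$ is leading, then the top term of $q_\rho$ is $c_\rho t^{m-1}$. Otherwise its degree is at most $m-2$. Since $(1+v)^me^{\gamma v}=O(e^{\sigma v})$ and $e^{-\sigma L}=O(\omega(L)/L)$, for almost every $v\ge0$,
\[
r(L-v)-\frac1\mu=L^{m-1}\sum_{\rho\text{ leading}}c_\rho e^{\rho(L-v)}+O\Bigl(\frac{\omega(L)}Le^{\sigma v}\Bigr).
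\]
Integrate over $v\in[0,x]$, and use $1_{x>L}\le xe^{\sigma(x-L)}$.
\end{proof}

Let $\mathcal V$ be the real span of $g$ and the functions $\Re e_\rho,\Im e_\rho$, where $\rho$ runs over the leading roots in the upper half-plane. These functions are linearly independent and real analytic. A non-trivial combination of them has isolated zeros, so it does not vanish almost surely at $X$. They are also $O(xe^{\sigma x})$, and $\|xe^{\sigma x}\|<\infty$ since $p\sigma<\lambda$. Hence $\|\cdot\|$ is a norm on the finite-dimensional space $\mathcal V$. The coordinate vector of $S_L$ has constant non-zero length, and so by equivalence of norms,
\begin{equation}\label{eq:equiv}
c(1+a)\le\|g+aS_L\|\le C(1+a)\qquad\text{for all }a\ge0\text{ and all }L.
\end{equation}

\begin{lemma}\label{lem:profile}
For every $\epsilon>0$ there is $K$ such that w.h.p., for all $L\in[K,W/2]$,
\[
1-\epsilon\le\frac{nD_p(L)}{\|g+n\omega(L)S_L\|}\le1+\epsilon.
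\]
\end{lemma}

\begin{proof}
Since $\gamma<\lambda$, we can choose $\beta$ with $\gamma/2<\beta<\min(\gamma,\lambda/2)$. For $L\ge1$,
\[
n^{1/2}e^{-\beta L}=n^{1/2-\beta/\gamma}(ne^{-\gamma L})^{\beta/\gamma}\le n^{1/2-\beta/\gamma}\bigl(1+n\omega(L)\bigr).
\]
The exponent of $n$ on the right is negative. So Corollary~\ref{cor:norm} gives, uniformly in $L\ge1$,
\[
nD_p(L)=\|g+n\Delta_L\|_n+o\bigl(1+n\omega(L)\bigr).
\]
By the law of large numbers, w.h.p.\ $\|xe^{\sigma x}\|_n\le C$. By Lemma~\ref{lem:transient}, replacing $\Delta_L$ with $\omega(L)S_L$ then costs at most $Cn\omega(L)/K$.

The law of large numbers also gives $\|h\|_n\to\|h\|$ for each $h\in\mathcal V$. Applying it to a basis and to a finite net shows that the convergence is uniform on the unit sphere of $\mathcal V$. The lemma now follows from~\eqref{eq:equiv}.
\end{proof}

\subsection{Bounded slack}

\begin{lemma}\label{lem:bounded}
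Assume (A2). For every $K$ there is $c>0$ such that w.h.p.\ $D_p(L)\ge c$ for all $L\le K$.
\end{lemma}

\begin{proof}
We first show that $\E|\Delta_L(X)|>0$ for every $L\ge0$. Suppose that $\Delta_L(X)=0$ almost surely. For $x>L$ we have $\Delta_L(x)=R(L)-x/\mu$, which vanishes at most once. So $X\le L$ almost surely, and by (A2) its support is an interval $[a,b]$. The function $\Delta_L$ is continuous on $[0,L]$, so it vanishes on $[a,b]$. Hence $r=1/\mu$ almost everywhere on $(L-b,L-a)$.

Suppose that $a=0$. For $t>L$ we have $r(t)=(r*f)(t)$. The bounded function $u=(r-1/\mu)1_{(L,\infty)}$ therefore satisfies $u=u*f$. Iterating gives $|u(t)|\le C\Pr[X_1+\dots+X_k\le t]$ for all $k$, so $u=0$. But then the Laplace transform $1/(1-\hat f(s))$ of $R$ differs from $1/(\mu s)$ by an entire function. This contradicts the existence of a root.

Suppose that $a>0$, so that $X=U(a,b)$. By the Irwin--Hall formula, $f^{*k}$ is supported on $[ka,kb]$, and is a polynomial of degree exactly $k-1$ on each of $k$ equal subintervals. (The top coefficients are proportional to $\pm\binom{k-1}{j}$, for $0\le j<k$.) So $r$ is locally a positive constant only where the term $k=1$ contributes and no other term does. This forces $(L-b,L-a)=(a,b)$ and $1/(b-a)=1/\mu$, that is, $b=3a$. But then the term $k=2$ contributes on $(2a,3a)$, a contradiction.

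By dominated convergence, $\E|\Delta_L(X)|$ is continuous in $L$, so it is bounded away from zero on $[0,K]$. The same holds for $\E[|\Delta_L(X)|;X\le x_0]$ if $x_0$ is large enough. The functions $|\Delta_L|1_{[0,x_0]}$, for $L\le K$, have uniformly bounded variation. By the Glivenko--Cantelli theorem, w.h.p.\ $\frac1n\sum_i|\Delta_L(w_i)|\ge c$ for all $L\le K$. We conclude using $D_p\ge D_1$ and Corollary~\ref{cor:norm} for $p=1$.
\end{proof}

\subsection{Optimizing the slack}

The choice of $L_n$ ensures that for every $K$,
\begin{equation}\label{eq:window}
n\omega(L_n+y)=\Bigl(\frac{L_n+y}{\log n}\Bigr)^{m-1}e^{-\gamma y}\longrightarrow\gamma^{1-m}e^{-\gamma y}\qquad\text{uniformly in }y\ge-K.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bounded}, $nD_p(L)$ tends to infinity uniformly on any bounded range of $L$. Outside a bounded range, Lemma~\ref{lem:profile} applies and $\omega$ is decreasing. By~\eqref{eq:window}, taking $K$ large makes $n\omega(L)$ arbitrarily small for $L\ge L_n+K$, and arbitrarily large for the remaining $L\le L_n-K$. Together with~\eqref{eq:equiv}, this proves (a) and (b).

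Since $g(X)\ne0$ almost surely, dominated convergence shows that for $h\in\mathcal V$,
\[
\Lambda(h):=\frac{d}{da}\|g+ah\|\Big|_{a=0}=(\mu B_p)^{1-p}\,\E\bigl[\sgn(X-\nu)|X-\nu|^{p-1}h(X)\bigr].
\]
A convex function on a finite-dimensional space whose directional derivatives at a point are linear is differentiable there. Hence $\|g+h\|=B_p+\Lambda(h)+o(\|h\|)$. Moreover,
\[
\Lambda(S_L)=(\mu B_p)^{1-p}\sum_{\rho\text{ leading}}\frac{c_\rho\kappa_p(\rho)}{\rho}e^{\I L\Im\rho}.
\]

In case (d) this sum vanishes. By convexity, $\|g+aS_L\|\ge B_p$ for all $a$ and $L$. Lemmas~\ref{lem:profile} and~\ref{lem:bounded}, together with (a), give $nD_p^*\to B_p$ in probability, which proves (d).

In case (c), $\Lambda(S_L)$ is a non-zero real trigonometric sum with no constant term. Its mean is zero, so it takes a negative value. By almost periodicity, there are $c_1,K_1>0$ such that every interval of length $K_1$ contains a point $L$ with $\Lambda(S_L)\le-2c_1$. There is $a_0>0$ such that, for all these points,
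\[
\|g+aS_L\|\le B_p-c_1a\qquad(0\le a\le a_0).
\]
By~\eqref{eq:window}, there are constants $y_0$ and $a_1>0$ such that, for large $n$, we have $a_1\le n\omega(L)\le a_0$ throughout $[L_n+y_0,L_n+y_0+K_1]$. Lemma~\ref{lem:profile} now shows that w.h.p.\ $nD_p^*\le B_p-c_1a_1/2$. Both claims in (c) follow from this bound and (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Write $z(t,y)=2c_\rho\gamma^{1-m}e^{\I\tau t+\rho y}$. The function $G$ is Lipschitz, tends to infinity with $|z|$, and satisfies $G(0)=B_p$. So for large $K$, the infimum defining $\Pi$ can be restricted to $y\ge-K$. It follows that $\Pi$ is continuous, and it is clearly periodic.

By Theorem~\ref{thm:main}(a), for large $K$ we can w.h.p.\ restrict the minimum defining $D_p^*$ to slacks $L=L_n+y$ with $y\ge-K$. Since $S_L=2\Re(c_\rho e^{\I\tau L}e_\rho)$, Lemma~\ref{lem:profile} and~\eqref{eq:window} show that
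\[
\sup_{-K\le y\le W/2-L_n}\bigl|nD_p(L_n+y)-G(z(L_n,y))\bigr|\longrightarrow0
\]
in probability. As $G(z(t,y))\to B_p$ uniformly in $t$ when $y\to\infty$, we get $nD_p^*-\Pi(L_n)\to0$.

Now let $p>1$ and $\kappa_p(\rho)\ne0$. Then $G^p$ is strictly convex, so $G$ has a unique minimizer $z^*$. The derivative of $G$ at $0$ is a positive multiple of $z\mapsto\Re(z\kappa_p(\rho)/\rho)$, so $z^*\ne0$. Therefore $\Pi(t)=G(z^*)$ if and only if $z(t,y)=z^*$ for some $y$. The modulus of $z^*$ determines $y$, and its argument then determines $t$ modulo $2\pi/\tau$. Hence $\Pi$ is not constant. Since $L_n\to\infty$ and $L_{n+1}-L_n\to0$, every value of $\Pi$ is a limit point of $\Pi(L_n)$.
\end{proof}

\section{Proving Proposition \ref{pro:expansion}}\label{sec:expansion}

Fix an agent $i$, and let $V$ be $n$ times the distribution of the total weight of its successors. By~\eqref{eq:succ},
\[
n\varphi_i(W-L)=V\bigl((L-w_i,L]\bigr).
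\]
The measure $V$ is the analog of $R$ for sampling without replacement, and it too has a unit atom at $0$. Following \citet{O72}, we generate the order by sorting independent uniform labels from $[0,1]$ in decreasing order. If $i$ has label $t$, then the other agents are successors independently with probability $t$. The Laplace transform of $V$ is therefore
\[
\hat V(s)=n\int_0^1P_s(t)\,dt,\qquad\text{where}\quad P_s(t)=\prod_{j\ne i}\bigl(1-ta_j(s)\bigr),\quad a_j(s)=1-e^{-sw_j}.
\]
We show that on the imaginary axis this integral is governed by its two endpoints. The endpoint $t=0$ gives a function close to $1/(1-\hat f)$, and the endpoint $t=1$ gives its mirror image. We then move the line of integration, as in \citet{FOS16}, but for the difference $V-R$. This leaves the oscillation in the main term.

\subsection{Typical weights}

Put $\ell=\log n$, $M=(\ell+\log\ell)/\lambda$ and $T=n^3$. Let $\mathcal B$ be the rectangle $|\Re s|\le\beta$, $|\Im s|\le T$.

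\begin{lemma}\label{lem:typical}
The following hold w.h.p.
\begin{itemize}
\item[(i)] All weights lie in $[n^{-3/2},M]$.
\item[(ii)] $\bar w=\mu+\tO(n^{-1/2})$, $\frac1n\sum_jw_j^2=\mu\nu+\tO(n^{-1/2})$, and $\sum_je^{2\beta w_j}=O(n)$.
\item[(iii)] $\frac1n\sum_je^{-sw_j}=\hat f(s)+\tO(n^{-1/2})$ for all $s\in\mathcal B$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a union bound. Part (ii) follows from Chebyshev's inequality and the law of large numbers, since $2\beta<\lambda$.

For (iii), part (i) lets us replace $e^{-sw_j}$ with $e^{-s\min(w_j,M)}$. These variables have bounded variance, and for large $n$ they are bounded by $e^{\beta M}\le n^{1/2}$. Their mean differs from $\hat f(s)$ by $O(e^{-(\lambda-\beta)M})=O(n^{-1/2})$. By Bernstein's inequality, their average deviates from the mean by more than $\ell^2n^{-1/2}$ with probability $O(e^{-c\ell^2})$. Take a union bound over a grid of mesh $n^{-2}$ in $\mathcal B$. This suffices, since both sides of (iii) are $\tO(n^{1/2})$-Lipschitz in $s$.
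\end{proof}

From now on we fix weights satisfying Lemma~\ref{lem:typical}, and assume that $n$ is large. All estimates are uniform in $i$ and $L$. Define $W'=W-w_i$ and
\[
A_k(s)=\sum_{j\ne i}a_j(s)^k,\qquad H(s)=\frac n{A_1(s)}-\frac{nA_2(s)}{A_1(s)^3}.
\]

\begin{lemma}\label{lem:H}
The only singularity of $H$ in $\mathcal B$ is a simple pole at $0$. Its residue $\alpha$ is bounded, and satisfies
\[
\alpha w_i=\frac{w_i}{\bar w}+\frac{g(w_i)}n+\tO(n^{-3/2}).
\]
On the boundary of $\mathcal B$, the function $1/(1-\hat f)$ is $O(1)$, and $H=1/(1-\hat f)+\tO(n^{-1/2})$.
\end{lemma}

\begin{proof}
In $\mathcal B$ we have $|a_i|\le1+n^{1/2}$, and so Lemma~\ref{lem:typical} gives
\begin{equation}\label{eq:A1}
A_1(s)/n=1-\hat f(s)+\tO(n^{-1/2}),\qquad A_2(s)=O(n).
\end{equation}
In the strip $|\Re s|\le\beta$, the function $1-\hat f$ has only a simple zero at $0$, and it tends to $1$ at infinity. It is therefore bounded away from zero on $\partial\mathcal B$, uniformly in $n$. This proves the last claim.

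By Rouch\'e's theorem, $A_1$ has exactly one zero in $\mathcal B$. As $s\to0$ we have $A_1\sim sW'$ and $A_2\sim s^2\sum_{j\ne i}w_j^2$. So this zero is $s=0$, the pole of $H$ is simple, and
\[
\alpha=\frac n{W'}-\frac{n\sum_{j\ne i}w_j^2}{W'^3}=\frac1{\bar w}\Bigl(1+\frac{w_i}W-\frac{\sum_jw_j^2}{W^2}\Bigr)+\tO(n^{-2}).
\]
The formula for $\alpha w_i$ follows from Lemma~\ref{lem:typical}(i,ii).
\end{proof}

\subsection{The two endpoints}

\begin{lemma}\label{lem:endpoints}
Let $s=\I\theta$ with $0<|\theta|\le T$, and put $\theta_*=\min(|\theta|,1)$. Then
\[
\hat V(s)=H(s)+e^{-sW'}H(-s)+\tO\Bigl(\min\Bigl(\frac1n,\frac1{n^2\theta_*^2}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
We first note that
\[
\Re A_1(s)=\sum_{j\ne i}(1-\cos\theta w_j)\ge cn\theta_*^2.
\]
For $|\theta|\le1/(10M)$, this follows from $1-\cos u\ge u^2/3$ for $|u|\le1$. For larger $|\theta|$, it follows from~\eqref{eq:A1} and the bound $1-\Re\hat f(\I\theta)\ge c\theta_*^2$, which holds since $X$ has a density. As $|1-ta_j|^2=1-2t(1-t)(1-\cos\theta w_j)$, we obtain
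\begin{equation}\label{eq:P}
|P_s(t)|\le\exp\bigl(-cn\theta_*^2\,t(1-t)\bigr).
\end{equation}

Write $P=P_s$ and $A(t)=\sum_{j\ne i}a_j/(1-ta_j)$, so that $P'=-AP$. Let $Y=1/A-A'/A^3$. Wherever $A$ is finite and non-zero, differentiation gives
\begin{equation}\label{eq:parts}
P=-(YP)'+EP,\qquad\text{where}\quad E=\frac{3A'^2}{A^4}-\frac{A''}{A^3}.
\end{equation}
We have $P(0)=1$ and $nY(0)=H(s)$. Since $a_j(s)/(1-a_j(s))=-a_j(-s)$, we also have $nY(1)=-H(-s)$, while $P(1)=e^{-sW'}$.

Suppose first that $|\theta|\le1/(10M)$. For all $t\in[0,1]$, each term $a_j/(1-ta_j)$ differs from $sw_j$ by at most $|\theta|w_j/6$. Hence $|A|\ge cn|\theta|$, $A'=\tO(n\theta^2)$ and $A''=\tO(n|\theta|^3)$. It follows that $E=\tO(n^{-2})$. By~\eqref{eq:P}, $\int_0^1|P|=O(\min(1,1/(n\theta^2)))$. Integrating~\eqref{eq:parts} over $[0,1]$ proves the lemma in this case.

Suppose now that $|\theta|>1/(10M)$, so that $\Re A_1\ge cn/\ell^2$. Let $t_0=\ell^4/n$. By~\eqref{eq:P}, $|P|\le e^{-c\ell^2}$ on $[t_0,1-t_0]$. On $[0,t_0]$ we have $A=A_1+O(\ell^4)$ and $A',A''=O(n)$. Hence $Y=\tO(n^{-1})$ and $E=\tO(n^{-2})$ there. Integrating~\eqref{eq:parts} gives
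\[
n\int_0^{t_0}P_s(t)\,dt=H(s)+\tO(n^{-2}).
\]
Since $P_s(1-t)=e^{-sW'}P_{-s}(t)$, the interval $[1-t_0,1]$ contributes $e^{-sW'}H(-s)+\tO(n^{-2})$.
\end{proof}

\subsection{Inverting the transform}

Let $\eta=n^{-2}$, and let $Z$ be a standard normal variable. For an interval $J=(y,z]$, define the smoothed indicator $k_J(t)=\Pr[t+\eta Z\in J]$.

\begin{lemma}\label{lem:smoothed}
If $-1\le z\le W/2+1$ and $0<z-y\le M+2$, then
\[
\int k_J\,d(V-R)=(z-y)\Bigl(\alpha-\frac1\mu\Bigr)+\tO\bigl(n^{-3/2}+n^{-1/2}e^{-\beta y}\bigr).
\]
\end{lemma}

\begin{proof}
Consider the entire function
\[
\Psi(s)=\int k_J(t)e^{st}\,dt=e^{\eta^2s^2/2}\,\frac{e^{sz}-e^{sy}}s.
\]
For $s=\xi+\I\theta$ with $|\xi|\le\beta$, it satisfies
\begin{equation}\label{eq:Psi}
\Psi(s)=\tO\Bigl(\frac{e^{-\eta^2\theta^2/2}\max(e^{\xi y},e^{\xi z})}{1+|\theta|}\Bigr).
\end{equation}
Fourier inversion and Fubini's theorem give
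\[
\int k_J\,dV=\frac1{2\pi\I}\int_{\Re s=0}\Psi\hat V\,ds,\qquad
\int k_J\,dR=\frac1{2\pi\I}\int_{\Re s=\beta}\frac{\Psi}{1-\hat f}\,ds.
\]
We have $\eta^2T^2=n^2$, while $y,z=O(n)$ and $|\hat V(\I\theta)|\le n$. So we can truncate both integrals to $|\Im s|\le T$ at a cost of $O(e^{-n})$. For the same reason, the horizontal sides of $\mathcal B$ contribute $O(e^{-n})$ in the two contour shifts below.

In the first integral, replace $\hat V(s)$ with $H(s)+e^{-sW'}H(-s)$. By Lemma~\ref{lem:endpoints} and~\eqref{eq:Psi}, the cost is
\[
\tO\Bigl(\int_0^1\min\Bigl(\frac1n,\frac1{n^2\theta^2}\Bigr)d\theta+\frac1{n^2}\int_1^T\frac{d\theta}\theta\Bigr)=\tO(n^{-3/2}).
\]
By Lemma~\ref{lem:H}, the new integrand is holomorphic in $\mathcal B$, because the two simple poles at $0$ cancel. Move the segment of integration to $\Re s=\beta$. There $H(-s)=O(1)$, so the term $e^{-sW'}H(-s)$ contributes $\tO(e^{-\beta(W'-z)})=O(e^{-cn})$. Subtracting the two formulas, we obtain
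\[
\int k_J\,d(V-R)=\frac1{2\pi\I}\int_{\beta-\I T}^{\beta+\I T}\Psi\Bigl(H-\frac1{1-\hat f}\Bigr)ds+\tO(n^{-3/2}).
\]
Now move the segment to $\Re s=-\beta$. The only pole crossed is $s=0$, with residue $(z-y)(\alpha-1/\mu)$. By Lemma~\ref{lem:H} and~\eqref{eq:Psi}, the remaining integral is $\tO(n^{-1/2}e^{-\beta y})$.
\end{proof}

It remains to remove the smoothing. Let $J=(L-w_i,L]$. Obtain $J_+$ from $J$ by moving both endpoints outward by $\eta\ell$, and $J_-$ by moving them inward by $\eta\ell$. Since $w_i\ge n^{-3/2}$, Lemma~\ref{lem:smoothed} applies to both. With $\delta=\Pr[|Z|\ge\ell]\le2e^{-\ell^2/2}$, we have
\[
k_{J_-}-\delta\le1_J\le k_{J_+}+\delta,\qquad\int|k_{J_\pm}(t)-1_J(t)|\,dt=\tO(\eta).
\]

Let $V^\circ$ and $R^\circ$ be $V$ and $R$ without their unit atoms at $0$, so that $V^\circ-R^\circ=V-R$. The measure $V^\circ$ is positive and has mass at most $n$. Hence
\[
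\int k_{J_-}\,dV^\circ-n\delta\le V^\circ(J)\le\int k_{J_+}\,dV^\circ+n\delta.
\]
The measure $R^\circ$ has a bounded density by Lemma~\ref{lem:density}, so $\int k_{J_\pm}\,dR^\circ=R^\circ(J)+\tO(\eta)$. Lemma~\ref{lem:smoothed} now gives
\[
V(J)=R(J)-\frac{w_i}\mu+\alpha w_i+\tO\bigl(n^{-3/2}+n^{-1/2}e^{-\beta(L-w_i)}\bigr).
\]
The left-hand side is $n\varphi_i(W-L)$, and $R(J)-w_i/\mu=\Delta_L(w_i)$. Substituting the value of $\alpha w_i$ from Lemma~\ref{lem:H} completes the proof of Proposition~\ref{pro:expansion}.\qed

\section{Conclusions}\label{sec:conclusions}

Under (A1) and (A2), all fixed relative quotas in $(0,1)$ are asymptotically equally fair. Some quota is fairer by a constant factor exactly when $\kappa_p$ is non-zero at a leading root. The fairest quota is then at a logarithmic distance from unanimity. Such a quota makes proposals very hard to pass, so in these games the gain in proportionality is available only at the cost of decisiveness.

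Several questions remain open. First, what happens when (A1) fails? For exponential weights, Theorem~\ref{thm:exp} shows that any constant-factor gain would have to come from a slack comparable to the largest weight, so we expect the few heaviest agents to decide the answer. Second, can (A2) be removed? Finally, is there a distribution for which case (d) of Theorem~\ref{thm:main} occurs?

\end{document}
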